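\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathrm{T}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\title{\bf A short proof of asymptotic normality under covariate-adaptive randomization with many strata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized experiments are often stratified so finely that the number of strata should be modeled as growing with the sample size. For this regime, \citet{Xin2024} showed that the stratified difference-in-means estimator is asymptotically normal under covariate-adaptive randomization. We prove their theorem by one characteristic function calculation, about a page long. Up to a vanishing error, the characteristic function of the estimator is the $n$th power of an expectation over a single unit, and the argument ends like the textbook proof for an i.i.d.\ mean. Only Taylor's formula and L\'evy's continuity theorem are quoted. The proof uses no coupling, central limit theorem or law of large numbers, and it shows that the original non-degeneracy assumption can be dropped. The limit theorems for unweighted and weighted regression adjustment follow as consequences.
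\end{abstract}

\section{Introduction}

Clinical trials and field experiments commonly group units into strata and then balance the treatment arms within or across those strata. The resulting assignments are dependent, sometimes in ways that are hard to describe. Treatment effect estimators are therefore not sums of independent terms, and their asymptotic normality needs a separate argument.

For a fixed number of strata, two arguments are well established. \citet{Bugni2018,Bugni2019} split the estimation error into within-stratum and between-strata parts, and study the first by coupling the outcomes with auxiliary independent samples. \citet{Ye2022} use the same split and apply a central limit theorem conditionally on the strata and assignments. Theirs is the simplest earlier argument known to us. In an argument of this kind, a conditional and an unconditional normal limit are obtained separately and then merged; results for this purpose appear in \citet{Chen2007} and \citet{Bai2022}.

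Many studies, however, have too many strata for fixed-strata asymptotics to be convincing. \citet{Xin2024} let the number of strata diverge. Their main result, Theorem~4.1, gives the normal limit of the stratified difference-in-means estimator, and their limit theorems for regression adjustment are deduced from it. Its proof combines coupling, the stratified sampling theorem of \citet{Bickel1984}, a triangular-array central limit theorem and eight auxiliary lemmas. Related results for binary outcomes with independent assignments are given by \citet{Qiu2024}.

This paper proves the main theorem of \citet{Xin2024} without finding the limit of either part. Given the strata and assignments, each stratum contributes to the logarithm of the characteristic function an amount that is nearly proportional to its size. The conditional characteristic function is thus nearly a product of $n$ i.i.d.\ factors, whose expectation is an $n$th power. Computing the characteristic function of a random sum by conditioning on the number of terms is a classical device \citep{Robbins1948}, and we take the decomposition and the conditioning from \citet{Bugni2019} and \citet{Ye2022}.

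The contribution has three parts. First, the reduction to an $n$th power replaces both central limit theorems, the law of large numbers for the conditional variance and the merging step. Second, we observe that the absence of empty strata already bounds the stratum-specific effects by $o(\sqrt n)$, so the remaining Taylor expansion needs no truncation. Third, we never divide by a variance, so the non-degeneracy assumptions on the outcomes become unnecessary.

\section{Setup and Assumptions}

\subsection{Setup}

We work in the model of \citet{Xin2024} and keep their labels for the assumptions. Result numbers from that paper refer to its May 2024 version.

For each $n$, let $W_{ni}=(Y_i(0),Y_i(1),B_i,X_i)$, $i=1,\ldots,n$, be i.i.d. Here $Y_i(0)$ and $Y_i(1)$ are integrable potential outcomes, $B_i$ holds the covariates used in the design, and $X_i\in\mathbb R^p$ holds covariates used only in Section~\ref{sec:reg}. The law of $W_{ni}$ may change with $n$. Unit $i$ lies in stratum $S_{ni}=S_n(B_i)$, an element of a finite set $\mathcal S_n$, and $p_n(s)=P(S_{ni}=s)>0$ for $s\in\mathcal S_n$. The unit receives treatment $A_{ni}\in\{0,1\}$ and reveals $Y_i(A_{ni})$. We write $W^{(n)}$, $S^{(n)}$ and $A^{(n)}$ for the vectors over all units. The estimand is $\tau=E\{Y_i(1)-Y_i(0)\}$.

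The cell $[a,s]=\{i:A_{ni}=a,\ S_{ni}=s\}$ has $n_a(s)$ units, and stratum $s$ has $n(s)=n_0(s)+n_1(s)$. The realized proportion $\hat\pi_{na}(s)=n_a(s)/n(s)$ has a nonrandom target $\pi_{na}(s)$. Let $\hat\mu(Y,a,s)$ be the average of $Y_i(a)$ over $[a,s]$, and put
\[
\tilde Y_i(a)=Y_i(a)-E\{Y_i(a)\mid S_{ni}\},\qquad
\sigma_a^2(s)=\var\{Y_i(a)\mid S_{ni}=s\}.
\]
Define $\hat\mu(X,a,s)$ and $\tilde X_i$ in the same way. An estimator is set to zero whenever its formula is undefined; under the assumptions below, this has probability tending to zero.

\subsection{Assumptions}

One assumption concerns the outcomes and three concern the design. Each is imposed for $a\in\{0,1\}$.

\begin{itemize}
\item[(A1)] $\sup_{n\ge1,\,s\in\mathcal S_n}E\{|\tilde Y_i(a)|^{2+\varepsilon}\mid S_{ni}=s\}<\infty$ for some $\varepsilon>0$.
\item[(B1)] $A^{(n)}$ and $W^{(n)}$ are independent given $S^{(n)}$.
\item[(B2)] $0<\inf_{n\ge1,\,s\in\mathcal S_n}\pi_{na}(s)\le\sup_{n\ge1,\,s\in\mathcal S_n}\pi_{na}(s)<1$.
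\item[(B3)] $\sup_{s\in\mathcal S_n}|\hat\pi_{na}(s)-\pi_{na}(s)|=o_P(1)$ and $P\{\inf_{s\in\mathcal S_n}n_a(s)\ge1\}\to1$.
\end{itemize}

\begin{remark}
\citet{Xin2024} also assume (A2), that $\liminf_n E\{\sigma_a^2(S_{ni})\}>0$. We do not need it. We interpret $\mathcal N(0,0)$ as the point mass at zero.
\end{remark}

\section{Stratified Difference-in-means}

The last assumption says that the within-stratum and between-strata variances converge.

\begin{itemize}
\item[(C1)] For $a\in\{0,1\}$, the following limits exist and are finite:
\[
V_W(Y,a)=\lim_{n\to\infty}E\left\{\frac{\sigma_a^2(S_{ni})}{\pi_{na}(S_{ni})}\right\},\qquad
V_B(Y)=\lim_{n\to\infty}\var[E\{Y_i(1)-Y_i(0)\mid S_{ni}\}].
\]
\end{itemize}

\begin{theorem}\label{thm:main}
Under (A1), (B1)--(B3) and (C1), the estimator
\[
\hat\tau=\sum_{s\in\mathcal S_n}\frac{n(s)}{n}\{\hat\mu(Y,1,s)-\hat\mu(Y,0,s)\}
\]
satisfies
\[
\sqrt n(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,V_{\hat\tau}),\qquad
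V_{\hat\tau}=V_W(Y,0)+V_W(Y,1)+V_B(Y).
\]
\end{theorem}

This is Theorem~4.1 of \citet{Xin2024} with (A2) removed and no assumption added. Appendix~\ref{app:main} contains the entire proof.

\begin{remark}
The proof has a simple interpretation. Let
\begin{equation}\label{eq:dv}
d(s)=E\{Y_i(1)-Y_i(0)\mid S_{ni}=s\}-\tau,\qquad
v(s)=\frac{\sigma_0^2(s)}{\pi_{n0}(s)}+\frac{\sigma_1^2(s)}{\pi_{n1}(s)}.
\end{equation}
Step~1 shows that, on the $\sqrt n$ scale, $\hat\tau-\tau$ has asymptotically the same characteristic function as the mean of $n$ independent draws from the mixture $\sum_s p_n(s)\,\mathcal N(d(s),v(s))$. This mixture involves the design only through its targets. Its mean is zero and its variance tends to $V_{\hat\tau}$. Step~2 is the usual expansion for such a mean.
\end{remark}

\section{Regression Adjustment}\label{sec:reg}

This section is not needed for Theorem~\ref{thm:main}. It records the consequences for the two adjusted estimators of \citet{Xin2024}. Define
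\[
M_a=E\{\cov(X_i,X_i\mid S_{ni})\},\qquad m_a=E[\cov\{X_i,Y_i(a)\mid S_{ni}\}].
\]
Their estimates $\hat M_a$ and $\hat m_a$ are obtained by computing the corresponding sample covariance in each cell $[a,s]$, with divisor $n_a(s)-1$, and summing over $s$ with weights $n(s)/n$. The weighted versions $M_a^*$ and $m_a^*$ have an extra factor $1/\pi_{na}(S_{ni})$ inside the expectation. Likewise, $\hat M_a^*$ and $\hat m_a^*$ have an extra factor $1/\hat\pi_{na}(s)$ inside the sum.

\citet{Xin2024} take $M_0=M_1$ to be strictly positive definite. Since this matrix depends on $n$, we read the requirement as saying that its smallest eigenvalue is bounded away from zero, and we assume this throughout the section.

With $\pi_{na}=\sum_s p_n(s)\pi_{na}(s)$, the unweighted and weighted coefficients are
\[
\beta_n=\pi_{n1}M_0^{-1}m_0+\pi_{n0}M_1^{-1}m_1,\qquad
\beta_n^*=(M_0^*+M_1^*)^{-1}(m_0^*+m_1^*).
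\]
Substituting the estimated covariances gives $\hat\beta_n$ and $\hat\beta_n^*$. Let $\hat\tau(b)$ be the estimator $\hat\tau$ computed from the outcomes $Y_i(a)-X_i^\T b$. The adjusted estimators are $\hat\tau_{adj}=\hat\tau(\hat\beta_n)$ and $\hat\tau_{adj}^*=\hat\tau(\hat\beta_n^*)$. The relevant assumptions are as follows.

\begin{itemize}
\item[(A1')] (A1) holds with $\varepsilon=2$.
\item[(A3)] $\sup_{n\ge1,\,s\in\mathcal S_n}E(\|\tilde X_i\|^4\mid S_{ni}=s)<\infty$.
\item[(B3')] (B3) holds with $n_a(s)\ge2$ in place of $n_a(s)\ge1$.
\item[(C2)] $\beta_n\to\beta$, and (C1) holds for the outcomes $r_i(a)=Y_i(a)-X_i^\T\beta$.
\item[(C3)] $\beta_n^*\to\beta^*$, and (C1) holds for the outcomes $r_i^*(a)=Y_i(a)-X_i^\T\beta^*$.
\end{itemize}

\begin{theorem}\label{thm:reg}
Assume (A1'), (A3), (B1), (B2) and (B3').
\begin{itemize}
\item[(i)] Under (C2), $\sqrt n(\hat\tau_{adj}-\tau)\xrightarrow{d}\mathcal N(0,V_W(r,0)+V_W(r,1)+V_B(r))$.
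\item[(ii)] Under (C3), $\sqrt n(\hat\tau_{adj}^*-\tau)\xrightarrow{d}\mathcal N(0,V^*)$, where $V^*=V_W(r^*,0)+V_W(r^*,1)+V_B(r^*)$. If (C1) also holds, so that $V_{\hat\tau}$ is defined, then $V^*\le V_{\hat\tau}$.
\end{itemize}
\end{theorem}

\begin{remark}
These are Theorems~5.1 and~5.2 of \citet{Xin2024}, without their non-degeneracy assumptions on the residuals. The reduction to Theorem~\ref{thm:main} in Appendix~\ref{app:reg} follows their plan in condensed form.
\end{remark}

\section{Conclusion}

Asymptotic normality of the stratified difference-in-means estimator can be proved with the same tools as that of an i.i.d.\ mean. Dependence among assignments causes no difficulty, because the conditional characteristic function involves the assignments only through the cell sizes. A diverging number of strata causes none either, because the errors from different strata are averaged with weights that sum to one. We have not revisited the variance estimators or the design examples of \citet{Xin2024}.

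\appendix

\section{Proof of Main Results}

Write $\iota=\sqrt{-1}$. We use L\'evy's continuity theorem: if $Ee^{\iota tT_n}\to Ee^{\iota tT}$ for every real $t$, then $T_n\xrightarrow{d}T$. We also use the Taylor estimates
\begin{equation}\label{eq:taylor}
|e^{\iota y}-1-\iota y+y^2/2|\le\min(y^2,|y|^3),\qquad
1+w=\exp\{w+O(|w|^2)\},
\end{equation}
for real $y$ and complex $|w|\le1/2$. The theorem and the first estimate are in \citet[Section~3.3]{Durrett2019}; the second comes from the series for $\log(1+w)$. Below, every $O(\cdot)$ and $o(\cdot)$ term has a nonrandom bound of that order that does not depend on $a$ or $s$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $t\in\mathbb R$. Let $T_n=\sqrt n(\hat\tau-\tau)$ and $S=S_{n1}$. With $d$ and $v$ as in \eqref{eq:dv}, put
\[
z(s)=\frac{\iota t\,d(s)}{\sqrt n}-\frac{t^2v(s)}{2n}.
\]
We have $E\,d(S)=0$, and $E\{d^2(S)+v(S)\}\to V_{\hat\tau}$ by (C1). By (A1) and (B2), $\sigma_a^2(s)$ and $v(s)$ are $O(1)$. By (B3), there are constants $\eta_n\to0$ such that the event
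\[
\Omega_n=\{n_a(s)\ge1\text{ and }|\hat\pi_{na}(s)-\pi_{na}(s)|\le\eta_n\text{ for all }a,s\}
\]
has probability tending to one. On $\Omega_n$, (B2) gives $1/\hat\pi_{na}(s)=1/\pi_{na}(s)+o(1)=O(1)$.

\medskip
\textbf{Step 1.} We reduce the characteristic function to an $n$th power.

Let $\varphi_{a,s}$ be the characteristic function of $\tilde Y_i(a)$ given $S_{ni}=s$. We may take $\varepsilon\le1$ in (A1), so that $\min(y^2,|y|^3)\le|y|^{2+\varepsilon}$. Then \eqref{eq:taylor} gives, as $x\to0$ and uniformly in $n$,
\begin{equation}\label{eq:phi}
\varphi_{a,s}(x)=1-\tfrac12x^2\sigma_a^2(s)+O(|x|^{2+\varepsilon})
=\exp\{-\tfrac12x^2\sigma_a^2(s)+O(|x|^{2+\varepsilon})\}.
\end{equation}
On $\Omega_n$, the definition of $\hat\tau$ can be written as
\[
tT_n=\sum_{s}\bigg\{\frac{t\,n(s)d(s)}{\sqrt n}+\sum_{a}\sum_{i\in[a,s]}x_{a,s}\tilde Y_i(a)\bigg\},\qquad
x_{a,s}=\frac{(2a-1)t}{\sqrt n\,\hat\pi_{na}(s)}=O(n^{-1/2}).
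\]
Given $S^{(n)}$, the units are independent, each with the conditional law of its own stratum. By (B1), the same holds given $(S^{(n)},A^{(n)})$. Cell $[a,s]$ therefore contributes the factor $\varphi_{a,s}(x_{a,s})^{n_a(s)}$ to the conditional expectation of $e^{\iota tT_n}$. By \eqref{eq:phi} and $n_a(s)=n(s)\hat\pi_{na}(s)$, this factor equals
\[
\exp\left[-\frac{n(s)}{n}\left\{\frac{t^2\sigma_a^2(s)}{2\hat\pi_{na}(s)}+O(n^{-\varepsilon/2})\right\}\right]
=\exp\left[-\frac{n(s)}{n}\left\{\frac{t^2\sigma_a^2(s)}{2\pi_{na}(s)}+o(1)\right\}\right].
\]
Multiply over all cells. Since $\sum_s n(s)/n=1$ and $|e^{z(s)}|\le1$, we obtain on $\Omega_n$
\[
E(e^{\iota tT_n}\mid S^{(n)},A^{(n)})
=\exp\Big\{\sum_s n(s)z(s)+o(1)\Big\}
=\prod_{i=1}^n e^{z(S_{ni})}+o(1).
\]
Off $\Omega_n$, the left side and the product still have modulus at most one. The $S_{ni}$ are i.i.d., so taking expectations gives
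\begin{equation}\label{eq:power}
Ee^{\iota tT_n}=\{Ee^{z(S)}\}^n+o(1).
\end{equation}

\medskip
\textbf{Step 2.} We find the limit of the power.

Let $q_n=\min_s p_n(s)$. A stratum of probability $q_n$ is empty with probability $(1-q_n)^n\le P(\Omega_n^c)\to0$. This forces $nq_n\to\infty$, because $(1-K/n)^n\to e^{-K}>0$ for every fixed $K$. Hence
\begin{equation}\label{eq:small}
\max_s d^2(s)\le E\{d^2(S)\}/q_n=o(n).
\end{equation}
It follows that $z(s)=o(1)$ and $z^2(s)=-t^2d^2(s)/n+o(1/n)$. Also $E|z(S)|^2=O(1/n)$, and therefore $E|z(S)|^3=o(1/n)$. Expanding the exponential,
\[
Ee^{z(S)}=1+Ez(S)+\tfrac12Ez^2(S)+o(1/n)
=1-\frac{t^2}{2n}E\{v(S)+d^2(S)\}+o(1/n).
\]
By \eqref{eq:power} and the second estimate in \eqref{eq:taylor}, $Ee^{\iota tT_n}\to\exp(-t^2V_{\hat\tau}/2)$. L\'evy's continuity theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

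\begin{proof}
Add to $\Omega_n$ the requirement that every $n_a(s)\ge2$. By (B3'), we still have $P(\Omega_n)\to1$. Conditional moments below are taken given $(S^{(n)},A^{(n)})$ and evaluated on $\Omega_n$, where
\begin{equation}\label{eq:weights}
\sum_s\frac{n^2(s)}{n^2\,n_a(s)}=\frac1n\sum_s\frac{n(s)}{n}\,\frac1{\hat\pi_{na}(s)}=O(1/n).
\end{equation}

\textbf{Step 1.} We show that the coefficients are consistent.

Each entry of $\hat M_a$, $\hat m_a$, $\hat M_a^*$ or $\hat m_a^*$ has the form
\[
L_n=\sum_s\frac{n(s)}{n}\,\hat\pi_{na}(s)^{-k}\,\hat c(s),\qquad k\in\{0,1\},
\]
where $\hat c(s)$ is the sample covariance in $[a,s]$ of two coordinates $F_i,H_i$ of $(X_i,Y_i(a))$. Conditionally, the $\hat c(s)$ are independent with means $c(s)=\cov(F_i,H_i\mid S_{ni}=s)=O(1)$.

In a cell of size $\ell\ge2$, $\hat c(s)$ is the average of the $\binom\ell2$ terms $(F_i-F_j)(H_i-H_j)/2$. These terms have bounded variance by (A1') and (A3), and each is independent of all but $2\ell-3$ of them. Thus $\hat c(s)$ has conditional variance at most a constant times $1/\ell$. By \eqref{eq:weights}, $L_n$ has conditional variance $O(1/n)$. Its conditional mean is
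\[
\frac1n\sum_{i=1}^n\pi_{na}(S_{ni})^{-k}c(S_{ni})+o(1),
\]
and the summands here are bounded and i.i.d. Two applications of Chebyshev's inequality give $L_n=E\{\pi_{na}(S)^{-k}c(S)\}+o_P(1)$.

All the population covariances are bounded. The eigenvalues of $M_a$ are bounded away from zero, and so are those of $M_a^*$, because $M_a^*-M_a$ is positive semidefinite. Hence $\hat\beta_n-\beta_n=o_P(1)$ and $\hat\beta_n^*-\beta_n^*=o_P(1)$.

\medskip
\textbf{Step 2.} We derive the normal limits.

Let $D_n=\sum_s\{n(s)/n\}\{\hat\mu(X,1,s)-\hat\mu(X,0,s)\}$. Its coordinates have conditional mean zero and, by \eqref{eq:weights}, conditional variance $O(1/n)$. Under (C2), with probability tending to one,
\[
\sqrt n\{\hat\tau_{adj}-\hat\tau(\beta)\}=-(\hat\beta_n-\beta)^\T\sqrt n\,D_n,
\]
and the right side is $o_P(1)$. The outcomes $r_i(a)$ have average treatment effect $\tau$. They satisfy (A1) by Minkowski's inequality and (C1) by assumption. Theorem~\ref{thm:main} applied to $\hat\tau(\beta)$ proves (i). Under (C3), the same argument with $\beta^*$ gives the limit in (ii).

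\medskip
\textbf{Step 3.} We compare the variances.

Subtracting $X_i^\T b$ from both outcomes leaves the between-strata variance unchanged. The within-stratum variance becomes
\[
Q_n(b)=\sum_aE\left[\frac{\var\{Y_i(a)-X_i^\T b\mid S_{ni}\}}{\pi_{na}(S_{ni})}\right]
=Q_n(0)-2b^\T(m_0^*+m_1^*)+b^\T(M_0^*+M_1^*)b,
\]
which is minimized at $\beta_n^*$. Therefore $Q_n(\beta^*)=Q_n(\beta_n^*)+O(\|\beta^*-\beta_n^*\|^2)\le Q_n(0)+o(1)$. Letting $n\to\infty$ gives $V^*\le V_{\hat\tau}$.
\end{proof}

\section{Comparison Between the New Proof and Earlier Arguments}

The proof in \citet{Xin2024} depends on the theorem of \citet{Bickel1984} and on their Lemmas B.1--B.7 and B.10. Those lemmas relax a moment condition, carry limit theorems over to conditional laws, join the two arms, stabilize the conditional variance and merge the two limits. Appendix~\ref{app:main} uses none of them.

The direct calculation also settles two details. Their Lemma~B.3 asks for bounded moments of $\tilde Y_i(a)/\sigma_a(s)$, which (A1) does not supply when some stratum variances are small; estimate \eqref{eq:phi} needs only (A1). Their central limit theorem for the between-strata part needs a Lindeberg condition, which is not checked there; \eqref{eq:small} provides the required negligibility.

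The shorter route of \citet{Ye2022}, if extended to a diverging number of strata, would require four results:
\begin{enumerate}
\item a conditional triangular-array central limit theorem for the within-stratum part;
\item a law of large numbers for its random conditional variance;
\item a triangular-array central limit theorem for the between-strata part;
\item a lemma merging the conditional and unconditional limits.
\end{enumerate}
One could instead arrange the two parts as one martingale, as \citet{Abadie2012} do for matching estimators. That route calls on the martingale central limit theorem, and it still needs the second item and a Lindeberg condition for each part.

In Appendix~\ref{app:main}, the conditional variance and the between-strata part stay together in the exponent $\sum_i z(S_{ni})$, and the expectation of its exponential factors exactly. The second and fourth items then disappear, and the first and third each reduce to one Taylor expansion.

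\end{document}
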